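# Nonlinear Partial Information In The Gaussian Setup: The Limits Of Correlation Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In detection with partial information, the receiver stores an $m$-dimensional summary of each Gaussian codeword. Özyeşil, Mıhçak and Altuğ optimized this summary over linear transforms. We keep the correlation structure of their detector, but allow arbitrary nonlinear maps of the codewords and of the channel output. Fix $m$, and consider $L\ge2$ white Gaussian codewords in white Gaussian noise at signal-to-noise ratio $s\ge2$. For codeword length at least $8\ln(Ls^{\lceil m/2\rceil})$, we show that the least probability of error is
$$\min\Big\{1,\ Ls^{-m/2},\ \big(\ln(Ls)/s\big)^{\lceil m/2\rceil/2}\Big\},$$
up to constants depending on $m$ and a factor $(\ln s)^{\lceil m/2\rceil/2}$. Linear transforms are optimal within a constant factor up to $L=s^{\lfloor m/2\rfloor/2}$, and lose a power of $s$ when $L$ is a larger power of $s$. At a fixed error level they support on the order of $s^{m/2}$ codewords, whereas the best nonlinear maps support $\exp(s^{1+o(1)})$. The lower bounds hold for every codeword length and assume only measurability.

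## I. Introduction

In this paper, we ask how much is lost by producing a receiver's partial information linearly. In the setup of Özyeşil, Mıhçak and Altuğ [1], the transmitter sends one of two random Gaussian codewords, and the receiver knows only their images under an $m\times n$ matrix $T$. Those authors derive the MAP detector and find matrices that minimize the expected Chernoff bound on its error. They also point out that a union bound extends the analysis to $L$ codewords. For white signals and noise at signal-to-noise ratio (SNR) $s$, the resulting error is of order $Ls^{-m/2}$.

If both the summary and the detector are unrestricted, the question is empty, because one real number can encode a whole codeword. We therefore keep the form of the detector in [1], which ranks codewords by an $m$-dimensional inner product plus a bias, and we drop linearity everywhere else. Two applications lead to this class of receivers:

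- In robust signal hashing, which motivates [1], the hash function is usually nonlinear, and the search returns the stored hash nearest to that of the query.
- In embedding-based retrieval [4], two nonlinear encoders map items and queries to $\mathbb R^m$, where they are compared by inner product or distance. A lower bound for all measurable maps applies to every such pair of encoders, provided that they are chosen before the items are drawn.

Our results, stated for white signals and noise, are the following:

- For fixed $m$ and sufficiently long codewords, we determine the least error of these receivers for all $L\ge2$ and $s\ge2$, up to a power of $\ln s$.
  - We construct a minimum-distance receiver with error $O\big((\ln(Ls)/s)^{\lceil m/2\rceil/2}\big)$. Its dependence on $L$ is polylogarithmic instead of linear.
  - We prove that the better of this receiver and the linear one is within a factor $O\big((\ln s)^{\lceil m/2\rceil/2}\big)$ of optimal. The exponent $\lceil m/2\rceil$ is forced by the van Kampen–Flores obstruction to embedding complexes in $\mathbb R^m$.
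- For a fixed, sufficiently large SNR, sufficiently long codewords and $m\to\infty$, we achieve a rate of order $\sqrt s$ nats per stored coordinate. Linear transforms are limited to $\frac12\ln(1+s)$.

Sec. II fixes the notation, states the problem and discusses earlier work. Sec. III gives the constructions and Sec. IV the lower bounds. Sec. V describes the resulting tradeoffs, and Sec. VI concludes.

## II. Notation and Problem Statement

### A. Notation

Throughout, $m\ge1$ and
$$k\triangleq\lceil m/2\rceil .$$
The letters $c,C$ denote positive constants that depend only on $m$ and may change from line to line. The standard Gaussian tail function is $\mathrm Q$. Two standard Gaussian vectors are *$\rho$-correlated* if they are jointly Gaussian with cross-covariance $\rho I$.

We use three classical results.

- *Hypercontractivity* [16, Ch. 11]. If $\xi,\xi'$ are $\rho$-correlated and $u,v$ are Borel functions with values in $[0,1]$, then
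$$\mathrm E[u(\xi)v(\xi')]\le\big(\mathrm Eu(\xi)\,\mathrm Ev(\xi')\big)^{1/(1+|\rho|)}.\tag{2.1}$$
- *The centerpoint theorem* [17]. Every Borel probability measure on $\mathbb R^m$ has a point such that each closed half-space containing it has measure at least $1/(m+1)$.
- *The Borsuk–Ulam theorem* [18]. Every continuous odd map from the unit sphere of $\mathbb R^{N+1}$ to $\mathbb R^N$ has a zero.

### B. Problem Statement

The codewords $x_0,\dots,x_{L-1}$ are independent with law $\mathcal N(0,sI_n)$, where $L\ge2$ and $s\ge2$. The message $i$ is uniform. The channel output is $y=x_i+\nu$, with independent noise $\nu\sim\mathcal N(0,I_n)$.

**Definition II.1.** A *correlation receiver* of dimension $m$ consists of Borel maps $f,g:\mathbb R^n\to\mathbb R^m$ and $b:\mathbb R^n\to\mathbb R$, chosen before the codewords are drawn. It outputs an index $j$ maximizing $S(y,x_j)$, where
$$S(y,x)\triangleq\langle g(y),f(x)\rangle+b(x).$$
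Ties are broken uniformly at random. When $b=-\|f\|^2/2$, it minimizes $\|g(y)-f(x_j)\|$ and is called a *minimum-distance receiver*.

We write $P_e$ for the probability of error, averaged over the codewords, the message and the noise. Its infimum over all correlation receivers of dimension $m$ is $P^*$.

**Remark II.1.** The MAP rule of [1, Thm. III.1] minimizes $\|\Sigma^{-1/2}(y-ATx_j)\|$ for fixed matrices $A$ and $\Sigma$. Expanding the square shows that it is a correlation receiver with $f(x)=Tx$ and $g(y)=A^{\mathsf T}\Sigma^{-1}y$.

**Remark II.2.** Our bounds transfer to the colored model of [1] as follows. Let $s_1,\dots,s_n$ be the generalized eigenvalues of the signal covariance relative to the noise covariance. In suitable coordinates, the codewords are standard and the noise has independent entries of variances $1/s_j$. Increasing these variances adds an independent vector to $y$. That vector can be fixed at a favorable value and absorbed into $g$, so $P^*$ is nonincreasing in each $s_j$. Hence Theorem IV.1 holds whenever all $s_j\le s$. Theorem III.1 holds with $n$ replaced by the number of $j$ with $s_j\ge s$.

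**Remark II.3.** Tuncel [2] and Merhav [3] study identification from compressed codewords. They constrain the number of stored bits rather than the dimension of the comparison.

Dimension is the constraint in [4]–[6], where a prescribed finite family of answer sets must be realized and there is no channel. The closest of these to our construction is Wang et al. [5], who use cyclic polytopes to retrieve arbitrary $k$-subsets in dimension $2k$.

The closest lower bounds are those of Hatami, Hosseini and Meng [7] and Frick, Hosseini and Vasileuski [8]. They use Borsuk–Ulam arguments to bound the dimension needed to separate near pairs from far pairs with no errors. Here errors are allowed, and the issue is their probability as a function of $L$ and $s$. We know of no earlier determination of this tradeoff.

## III. Nonlinear Maps That Outperform Linear Transforms

We first record the linear benchmark. It is routine, and its upper bound comes from [1].

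**Proposition III.1.** *For any $m\times n$ matrix $T$ of rank $m$, the error $P_{\rm lin}$ of the MAP detector that knows $Tx_0,\dots,Tx_{L-1}$ satisfies*
$$c\min\{1,Ls^{-m/2}\}\le P_{\rm lin}\le \tfrac L2(1+s/2)^{-m/2}.$$
*This detector can be realized as a minimum-distance receiver. For fixed $m$, $P_{\rm lin}\to1$ as $Ls^{-m/2}\to\infty$.*

*Proof:* See Appendix I.

To do better, we assign each codeword a label from a large finite set. The receiver forms a list of $k$ candidate labels from $y$. Typically, the true label is missing only if $y$ is near a place where $k+1$ label regions meet, which is an event of codimension $k$. We then place the labels in $\mathbb R^{2k-1}$ so that *every* list of $k$ labels is the set of nearest neighbors of some point.

**Theorem III.1.** *If $n\ge8\ln(Ls^k)$, there is a minimum-distance receiver of dimension $m$ with*
$$P_e\le C\left(\frac{\ln(Ls)}{s}\right)^{k/2}.$$
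*Its map $f$ takes at most $\lceil(Ls^k)^3\rceil$ values.*

*Proof:* See Appendix II.

**Remark III.1.** The labels and lists are those of multi-probe locality-sensitive hashing [9], [10]. The placement is the classical neighborly Voronoi configuration [11]. Each summary can be described by $O(\ln(Ls))$ bits, so the gain does not come from hiding a codeword in the digits of a real number.

The gain persists when the SNR is fixed and $m$ grows.

**Proposition III.2.** *There are absolute constants $c_1,s_0>0$ with the following property. Fix $s\ge s_0$, and let $m\to\infty$ with $n\ge me^{\sqrt s}$ and $\ln L\le c_1m\sqrt s$. Then there are minimum-distance receivers with $P_e\to0$. In contrast, $P_{\rm lin}\to0$ requires $\limsup m^{-1}\ln L\le\frac12\ln(1+s)$.*

*Proof:* See Appendix III.

## IV. A Lower Bound For All Correlation Receivers

The argument has two parts. A topological part shows that a receiver with small error must confuse many pairs of correlated codewords. An analytic part shows that there cannot be many such pairs when $L$ is large. We state the analytic part first.

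**Proposition IV.1.** *Let $x,y$ be $\rho$-correlated standard Gaussian vectors in $\mathbb R^n$, with $0\le\rho<1$, and let $F:\mathbb R^n\to\mathbb R^d$ be Borel. Let $H_y\subset\mathbb R^d$ be open or closed half-spaces such that the relation $z\in H_y$ is Borel. Suppose that $0<\eta\le1/2$ and that $\Pr[F(x)\in H_{y_0}]\le\eta$ for every fixed $y_0$. Then*
$$\Pr[F(x)\in H_y]\le\sqrt{3\big(1+\log_2(1/\eta)\big)}\;\eta^{(1-\rho)/(4\cdot6^d)}.$$

*Proof:* See Appendix IV.

**Remark IV.1.** For the relation "$x$ and $y$ have the same label", bounds of this type underlie lower bounds for locality-sensitive hashing [12]. They follow by summing (2.1) over the disjoint label regions. Half-spaces overlap, so that summation is unavailable here.

Now fix a correlation receiver. After rescaling, which can be absorbed into $f,g,b$, the transmitted codeword and the output can be written as
$$x=w+\nu_1,\qquad y=w+\nu_2,\qquad w\sim\mathcal N(0,\beta I_n).$$
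Here the $\nu_j$ are independent standard Gaussian vectors, independent of $w$, and $\beta=s+\sqrt{s(s+1)}\in[2s,3s]$. Indeed, $\beta/(\beta+1)=\sqrt{s/(s+1)}$ is the correct correlation.

Let $\tilde x$ be an independent codeword, and define
$$R(y,x)\triangleq\Pr_{\tilde x}[S(y,\tilde x)\ge S(y,x)].$$
If some other codeword scores at least as high as the true one, the receiver errs with probability at least $1/2$. Since $L-1\ge L/2$,
$$P_e\ge\tfrac12\mathrm E\big[1-e^{-LR/2}\big]\ge\tfrac16\,\mathrm E\min\{1,LR\}.\tag{4.1}$$

For a real parameter $\Lambda\in[2,L]$, put $F=(f,b)$ and
$$H_y\triangleq\Big\{(z,t)\in\mathbb R^{m+1}:\ \Pr_{\tilde x}\big[S(y,\tilde x)\ge\langle g(y),z\rangle+t\big]\le1/\Lambda\Big\}.$$
This is an open or closed half-space, and $\Pr_{\tilde x}[F(\tilde x)\in H_y]\le1/\Lambda$. Moreover, $F(x)\in H_y$ exactly when $R(y,x)\le1/\Lambda$.

For a second center $w'$, let $x'=w'+\nu_3$, and define
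$$\phi(w)\triangleq\Pr[F(x)\notin H_y\mid w],$$
$$\psi(w,w')\triangleq\Pr\big[F(x)\in H_y,\ S(y,x')\ge S(y,x)\mid w,w'\big].$$
For $1\le D\le\beta$, let $\psi_D=\mathrm E\psi(w,w')$, where $w,w'\sim\mathcal N(0,\beta I_n)$ are jointly Gaussian with cross-covariance $(\beta-D)I_n$. Then
$$\mathrm E\phi(w)\le6P_e,\qquad \psi_\beta\le6P_e/\Lambda,\qquad\psi_D\le\Pr[F(x')\in H_y].\tag{4.2}$$
The first two bounds follow from (4.1), because $\mathrm E\phi=\Pr[R>1/\Lambda]$ and $\psi_\beta=\mathrm E[R\,\mathbf 1\{R\le1/\Lambda\}]$. The third follows from the definition of $H_y$.

The topological part is the following inequality.

**Proposition IV.2.** *For all $n$, all $\Lambda\in[2,L]$ and all $D\in[1,\beta]$,*
$$D^{k/2}P_e+D^{m/2}\psi_D\ge c.\tag{4.3}$$

*Proof:* See Appendix V.

**Theorem IV.1.** *For all $n\ge1$, $L\ge2$ and $s\ge2$, every correlation receiver of dimension $m$ satisfies*
$$P_e\ge c\min\left\{1,\ Ls^{-m/2},\ \left(\frac{\ln(Ls)}{s\ln s}\right)^{k/2}\right\}\tag{4.4}$$
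*and*
$$1-P_e\le C\sqrt{\ln L}\;L^{-c/s}.\tag{4.5}$$

*Proof:* Taking $D=\beta$ and $\Lambda=L$ in (4.2) and (4.3) gives
$$P_e\ge c\min\{s^{-k/2},Ls^{-m/2}\}.$$
Let $K\ge1$ be a constant depending only on $m$, to be chosen below. If $L<s^K$, then $\ln(Ls)/\ln s\le K+1$, and (4.4) follows.

Suppose that $L\ge s^K$. Choose
$$\Lambda=\min\{L,s^{K\beta}\},\qquad D=\frac{K\beta\ln s}{\ln\Lambda}\in[1,\beta].$$
After normalization, $x'$ and $y$ have correlation $\rho=(\beta-D)/(\beta+1)$, so $1-\rho\ge D/\beta$. Apply Proposition IV.1 with $d=m+1$ and $\eta=1/\Lambda$. With $c_0=1/(4\cdot6^{m+1})$, it gives
$$D^{m/2}\psi_D\le C\beta^{m/2}\sqrt{\ln\Lambda}\;s^{-c_0K}\le C\sqrt K\,s^{m/2+1-c_0K},$$
where $C$ does not depend on $K$. Choose $K$ so large that the right side is at most half the constant in (4.3) for all $s\ge2$. Then
$$P_e\ge cD^{-k/2}\ge c\min\Big\{1,\Big(\frac{\ln L}{s\ln s}\Big)^{k/2}\Big\}.$$
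Since $\ln(Ls)\le2\ln L$, this proves (4.4).

For (4.5), we may assume $L\ge4$. Given $(x,y)$, the number $N$ of other codewords scoring at least $S(y,x)$ is binomial with parameters $L-1$ and $R$. The conditional probability of success is therefore at most $\mathrm E[1/(1+N)\mid x,y]\le1/(LR)$. With $\Lambda=\sqrt L$, we get
$$1-P_e\le L^{-1/2}+\Pr[F(x)\in H_y].$$
Proposition IV.1, with $1-\rho=1/(\beta+1)\ge1/(4s)$, completes the proof. ∎

## V. The Resulting Tradeoffs

In this section $m$ is fixed and $n\ge8\ln(Ls^k)$. Put
$$\mathcal B\triangleq\min\big\{1,\ Ls^{-m/2},\ (\ln(Ls)/s)^{k/2}\big\}.$$
Proposition III.1 and Theorems III.1 and IV.1 together give
$$c\,(\ln s)^{-k/2}\,\mathcal B\le P^*\le C\,\mathcal B.\tag{5.1}$$

*Optimality of linear transforms:* If $L\le2s^{\lfloor m/2\rfloor/2}$, then (4.4) gives $P^*\ge cP_{\rm lin}$. In this range, which includes the binary problem of [1], nonlinear maps gain at most a constant factor.

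*$P_e$ vs. $L$:* As $s\to\infty$, (5.1) gives the following exact exponents.

| Number of codewords | Linear transforms | Best correlation receiver |
|---|---|---|
| $L\asymp s^{r/2}$, $0\le r\le\lfloor m/2\rfloor$ | $\Theta(s^{-(m-r)/2})$ | $\Theta(s^{-(m-r)/2})$ |
| $L\asymp s^{r/2}$, $\lfloor m/2\rfloor<r\le m$ | $\Theta(s^{-(m-r)/2})$ | $s^{-k/2+o(1)}$ |
| $L\asymp s^{r/2}$, $r>m$ | $1-o(1)$ | $s^{-k/2+o(1)}$ |
| $\ln L\asymp s^{\alpha}$, $0<\alpha<1$ | $1-o(1)$ | $s^{-(1-\alpha)k/2+o(1)}$ |

*$L$ vs. SNR:* Fix any $\varepsilon\in(0,1)$, and let $L^*$ be the largest $L$ for which some $n$ and some correlation receiver give $P_e\le\varepsilon$. By Theorem III.1 and (4.5), for large $s$,
$$c_{m,\varepsilon}\,s\le\ln L^*\le C_{m,\varepsilon}\,s\ln s.$$
For linear transforms, the corresponding logarithm is $\frac m2\ln s+O(1)$.

*$P_e$ vs. $m$:* In the last three rows of the table, the optimal exponent depends on $m$ only through $\lceil m/2\rceil$. For large codebooks, passing from dimension $2k-1$ to $2k$ does not improve it.

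## VI. Conclusions

For white signals and noise, fixed $m$ and sufficiently long codewords, two schemes account for the best performance of correlation receivers, up to a power of $\ln s$. The linear transforms of [1] are the right choice up to about $s^{\lfloor m/2\rfloor/2}$ codewords. Beyond that point, one should hash the codewords and use the geometry of $\mathbb R^m$ to perform list decoding.

We have not removed the factor $(\ln s)^{k/2}$ in (5.1). Our constants also deteriorate with $m$, so we do not know whether the rate in Proposition III.2 has the optimal order.

## Appendix I: Proof of Proposition III.1

Knowing $Tx_j$ is equivalent to knowing the orthogonal projection $z_j$ of $x_j$ on the row space of $T$. The component of $y$ in $\ker T$ is independent of the message and of all other observations. So the MAP rule selects the $z_j$ nearest to the projection $\bar y$ of $y$. The $z_j$ are independent with law $\mathcal N(0,sI_m)$.

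As in [1], the pairwise error is at most $\frac12\mathrm Ee^{-\|z_0-z_1\|^2/8}=\frac12(1+s/2)^{-m/2}$. The union bound gives the upper estimate.

Suppose that message $0$ is sent. With probability at least $c$, we have $\|z_0\|\le\sqrt s$. Given such a $z_0$, each other $z_j$ independently lies within distance $1$ of it with probability at least $cs^{-m/2}$. If one does, the error probability is at least $\mathrm Q(1/2)$. This gives the lower estimate.

Finally, the noise density is at most $1$ and the decision regions are disjoint. Hence, for every $t>0$,
$$1-P_{\rm lin}\le\Pr[\|\bar y\|>t\sqrt s]+Ct^ms^{m/2}/L\le2m/t^2+Ct^ms^{m/2}/L.$$
This proves the last claim. ∎

## Appendix II: Proof of Theorem III.1

We include a proof of the following classical fact (see [11]).

**Lemma A.** *For every $M>k$ there are points $p_1,\dots,p_M\in\mathbb R^{2k-1}$ with the following property. For each $k$-subset $J$ of the indices, some point $q_J$ has exactly the $p_j$ with $j\in J$ as its nearest neighbors.*

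*Proof:* The curve $\gamma(t)=k^{-1/2}(\cos t,\sin t,\dots,\cos kt,\sin kt)$ lies on the unit sphere of $\mathbb R^{2k}$. Choose distinct $t_0,\dots,t_M\in[0,2\pi)$. There is an affine function $A_J$ with
$$A_J(\gamma(t))=\prod_{j\in J}\big(1-\cos(t-t_j)\big).$$
It vanishes at $\gamma(t_j)$ for $j\in J$, and is positive at the other chosen points, including $\gamma(t_0)$.

Let $p_j$ be the stereographic projection of $\gamma(t_j)$ from the pole $\gamma(t_0)$. In suitable coordinates the inverse projection is $\sigma(p)=(2p,\|p\|^2-1)/(1+\|p\|^2)$. Completing the square gives
$$(1+\|p\|^2)A_J(\sigma(p))=A_J(\gamma(t_0))\big(\|p-q_J\|^2-r_J\big)$$
for some $q_J$ and $r_J$. The claim follows. ∎

Let $M=\lceil(Ls^k)^3\rceil$, and draw independent standard Gaussian vectors $u_1,\dots,u_M\in\mathbb R^n$. Let $h(x)$ be the index maximizing $\langle u_j,x\rangle$. Let $J(y)$ be the set of indices of the $k$ largest $\langle u_j,y\rangle$. Since $2k-1\le m$, we may define
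$$f(x)=p_{h(x)},\qquad g(y)=q_{J(y)}.$$
Decoding is correct if the transmitted codeword has its label in $J(y)$ and no other codeword does. We bound the two failure probabilities, averaged over the $u_j$.

*The true label is missed.* Fix $x$ and $y=x+\nu$, making an angle $\theta<\pi/2$. Up to positive factors, the two sequences of inner products are $a_j$ and $a_j+\xi_j\tan\theta$, where all $a_j,\xi_j$ are independent standard Gaussians.

Put $\tau=1+2\sqrt{\ln M}$. Except with probability $1/M$, all $a_j\le\tau-1$. On $(-\infty,\tau-1]$ the function $-\ln\mathrm Q$ is $\tau$-Lipschitz, since its derivative is increasing and is at most $1+a$ at each $a\ge0$.

Let $U_j=\mathrm Q(a_j)$, which are independent and uniform, and let $\lambda=\tau\tan\theta$. Suppose that all $a_j\le\tau-1$ and that $h(x)=i\notin J(y)$. Then $U_i$ is the smallest $U_j$, and $k$ other indices $j$ satisfy
$$U_i<U_j\le U_ie^{\lambda|\xi_j-\xi_i|}.$$
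A union bound over $i$ and these indices bounds the probability of this event by
$$M\binom{M-1}{k}\int_0^1t^k(1-t)^{M-1-k}\,dt\ \cdot\ \mathrm E\prod_{j=2}^{k+1}\big(e^{\lambda|\xi_j-\xi_1|}-1\big).$$
The factor before the expectation equals $1$. For $\lambda\le1$ the expectation is at most $C\lambda^k$, because $e^{\lambda t}-1\le\lambda e^t$ for $t\ge0$. For $\lambda>1$ the bound $C\lambda^k$ on the probability is trivial.

If $\|\nu\|\le\|x\|/2$, then $\theta<\pi/2$ and $\tan\theta\le2\|\nu\|/\|x\|$. So in all cases the conditional probability of a miss is at most $1/M+C(\tau\|\nu\|/\|x\|)^k$. Since $n>k$,
$$\mathrm E\big(\|\nu\|/\|x\|\big)^k=s^{-k/2}\,\frac{\Gamma(\frac{n+k}2)\Gamma(\frac{n-k}2)}{\Gamma(\frac n2)^2}\le Cs^{-k/2}.$$
The probability of a miss is therefore at most $1/M+C(\ln M/s)^{k/2}$.

*Another label is listed.* Let $x'$ be a codeword independent of $y$. By the spherical cap bound [19, Lemma 2.2], the cosine of their angle lies in $[-1/2,1/2]$ except with probability $2e^{-n/8}$. Fix such a pair. Over the choice of the $u_j$, the events $\{h(x')=j\}$ and $\{j\in J(y)\}$ have probabilities $1/M$ and $k/M$. By (2.1),
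$$\Pr[h(x')\in J(y)]\le M(k/M^2)^{2/3}\le kM^{-1/3}.$$

Altogether, the average error is at most
$$\frac1M+C\Big(\frac{\ln M}s\Big)^{k/2}+L\big(kM^{-1/3}+2e^{-n/8}\big).$$
The last term is at most $(k+2)s^{-k}$, and $\ln M\le C\ln(Ls)$. Some choice of $u_1,\dots,u_M$ does at least as well as the average. ∎

## Appendix III: Proof of Proposition III.2

Let $M=\lceil e^{\sqrt s/200}\rceil$ and $\Delta=7\sqrt{\ln M}$. For $s$ large, $M\ge256$ and $\ln M\le\sqrt s/100$. Take $B=\lfloor m/2\rfloor$ disjoint blocks of $M$ coordinates. Within a block, let $h$ denote the position of the largest coordinate.

Each block contributes one complex coordinate to $f$ and to $g$. The coordinate of $f(x)$ is $e^{2\pi\mathrm i h(x)/M}$. That of $g(y)$ is $e^{2\pi\mathrm i h(y)/M}$ if the two largest entries of $y$ in the block differ by at least $\Delta$. Otherwise it is $0$, and we call the block *erased*.

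Within a block, the variables $-\ln\mathrm Q(y_j/\sqrt{s+1})$ are independent standard exponentials. The two largest of them differ by a standard exponential. The Lipschitz bound of Appendix II then shows that the erasure probability is at most
$$1/M+\tau\Delta/\sqrt s\le1/M+21\ln M/\sqrt s<1/4.$$
Given $y$, the transmitted codeword has law $\mathcal N(\frac s{s+1}y,\frac s{s+1}I_n)$. So a block is unerased and has $h(x)\ne h(y)$ with probability at most $Me^{-\Delta^2/8}\le M^{-5}$.

All values of $f$ have the same norm. The receiver therefore minimizes the cost
$$\sum_{\text{unerased blocks}}\Big(1-\cos\frac{2\pi(h(x)-h(y))}M\Big).$$
By the law of large numbers, with probability tending to $1$, at least $B/2$ blocks are unerased and the true codeword has cost at most $B/M^2$.

Each mismatch in an unerased block costs at least $8/M^2$. Another codeword with cost at most $B/M^2$ must therefore match $y$ in at least $B/4$ blocks. This has probability at most $2^BM^{-B/4}\le M^{-B/8}$. Hence $P_e\to0$ for $L\le M^{B/16}$, and $c_1=10^{-4}$ suffices.

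By Appendix I, a linear receiver is decoding $m$ uses of a Gaussian channel with average input power $s$. Fano's inequality gives the stated limit. ∎

## Appendix IV: Proof of Proposition IV.1

We reduce membership in a half-space to equality of points, one coordinate at a time. Intersecting segments with coordinate hyperplanes is a device from the construction of weak $\varepsilon$-nets [13]. The dyadic choice of hyperplane is related to the common-prefix technique of [14].

Put $\ell=1+\log_2(1/\eta)$ and $\kappa=(1-\rho)/2^{d+1}$. By *samples* we mean copies of $x$ that are conditionally independent given $y$.

**Lemma B.** *If an event $A$ depends on $N\le2^d$ samples, then $\mathrm E[\Pr(A\mid y)^2]\le\Pr(A)^{1+\kappa}$.*

*Proof:* The deviations of the samples from their mean are independent of that mean and $y$. Let $u$ be the conditional probability of $A$ given the normalized mean. The left side equals $\mathrm E[u(\xi)u(\xi')]$, where $\xi,\xi'$ are the normalized means of two disjoint groups of $N$ samples. Their correlation is $\varrho=N\rho^2/(N\rho^2+1-\rho^2)$. Thus $1-\varrho\ge(1-\rho)/N$, and $2/(1+\varrho)\ge1+\kappa$. Now apply (2.1). ∎

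We construct random points $\zeta^{(0)},\dots,\zeta^{(d)}$ in $\mathbb R^d$. The point $\zeta^{(j)}$ is a Borel function of $2^j$ samples, and lies in the convex hull of their images under $F$. For two copies $\zeta,\zeta'$ of $\zeta^{(j)}$ built from disjoint groups of samples, define
$$\pi_j\triangleq\Pr\big[\zeta,\zeta'\in H_y,\ \text{and they agree in the first $j$ coordinates}\big].$$
We start with $\zeta^{(0)}=F(x)$. By Jensen's inequality, $\pi_0\ge\Pr[F(x)\in H_y]^2$.

*Construction of $\zeta^{(j+1)}$.* Consider the unconditional law of coordinate $j+1$ of $\zeta^{(j)}$. Take its quantiles at the positive multiples of $\eta$ below $1$, and discard repetitions. This gives cut points $t_1<\dots<t_N$, with $N\le1/\eta$, such that each complementary open interval has probability at most $\eta$. Set $t_0=-\infty$, and $t_i=+\infty$ for $i>N$.

Take copies $\zeta,\zeta'$ as above, and consider the closed interval between $\zeta_{j+1}$ and $\zeta'_{j+1}$. If it contains no cut point, put $\zeta^{(j+1)}=\zeta$. In this case both coordinates lie in the same complementary interval. Summing Lemma B over these intervals shows that this has probability at most $\eta^\kappa$.

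Otherwise, among the indices $i$ of the cut points in the interval, *select* the one divisible by the highest power of $2$. It is unique, because these indices are consecutive integers. Let $\zeta^{(j+1)}$ be the first point on the segment from $\zeta$ to $\zeta'$ whose coordinate $j+1$ equals $t_i$.

*The recursion.* Suppose that the selected $i$ is an odd multiple of $2^v$. Since $i\pm2^v$ are multiples of $2^{v+1}$, both $\zeta_{j+1}$ and $\zeta'_{j+1}$ lie in
$$J_i\triangleq(t_{i-2^v},\,t_{i+2^v}).$$
For fixed $v$ these intervals are disjoint, and $v$ takes at most $\ell$ values.

Condition on $y$. For $a\in\mathbb R^j$, let $p_{a,i}$ be the conditional probability that $\zeta,\zeta'\in H_y$, that both have first $j$ coordinates $a$, and that $i$ is selected. Independent copies can agree only at atoms of their law, up to a null event. So only countably many $a$ contribute, and
$$\mathrm E\sum_{a,i}p_{a,i}\ge\pi_j-\eta^\kappa.$$
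By conditional independence,
$$\sum_{a,i}\sqrt{p_{a,i}}\le\sum_{a,i}\Pr\big[(\zeta_1,\dots,\zeta_j)=a,\ \zeta_{j+1}\in J_i\mid y\big]\le\ell.$$
On the event defining $p_{a,i}$, the point $\zeta^{(j+1)}$ lies in the convex set $H_y$ and begins with $(a,t_i)$. Hence $\pi_{j+1}\ge\mathrm E\sum p_{a,i}^2$.

Hölder's inequality gives $\sum p\le(\sum\sqrt p)^{2/3}(\sum p^2)^{1/3}$. Taking expectations and using Jensen's inequality, we obtain
$$\pi_j\le\eta^\kappa+\ell^{2/3}\pi_{j+1}^{1/3}.\tag{IV.1}$$

*The last step.* Suppose that a point $z$ belongs to some fixed $H_{y_0}$. If $\zeta^{(d)}=z$, then one of the $2^d$ sample images lies in $H_{y_0}$, because the complement of $H_{y_0}$ is convex. Thus $\Pr[\zeta^{(d)}=z]\le2^d\eta$.

Since $\rho<1$, the conditional law of the samples is absolutely continuous with respect to their unconditional law. So every conditional atom of $\zeta^{(d)}$ is an unconditional atom. Summing Lemma B over the unconditional atoms that belong to some $H_{y_0}$ gives
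$$\pi_d\le(2^d\eta)^\kappa\le2\eta^\kappa.$$
Since $1+3^{1/3}<3$, backward induction in (IV.1) yields $\pi_j\le3\ell\,\eta^{\kappa3^{j-d}}$. Taking $j=0$ and a square root proves the proposition. ∎

## Appendix V: Proof of Proposition IV.2

We need three lemmas. The first extracts a continuous map from the measurable receiver.

**Lemma C.** *There is a continuous map $\chi:\mathbb R^n\to\mathbb R^m$ such that $\chi(w)=\chi(w')$ implies*
$$\phi(w)+\phi(w')+\psi(w,w')+\psi(w',w)\ge\frac1{2m+2}.\tag{V.1}$$

*Proof:* Let $\mu_w$ be the law of $g(w+\nu)$ for a standard Gaussian $\nu$. Cover $\mathbb R^n$ by a locally finite family of open balls with centers $w_i$. Take the radii so small that, on the $i$th ball, $\mu_w$ is within $1/(2m+2)$ of $\mu_{w_i}$ in total variation. Let $\chi_i$ be a centerpoint of $\mu_{w_i}$, and let $\chi(w)$ be the average of the $\chi_i$ under a subordinate continuous partition of unity.

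A closed half-space containing $\chi(w)$ contains some $\chi_i$ of positive weight. Its $\mu_w$-measure is therefore at least $1/(2m+2)$.

Suppose that $\chi(w)=\chi(w')$, and fix $x,x'$. The affine function
$$q\mapsto\langle q,f(x')-f(x)\rangle+b(x')-b(x)$$
is either nonnegative or nonpositive at this common point. With $y=w+\nu_2$ and $y'=w'+\nu_4$, it follows that
$$\Pr_y[S(y,x')\ge S(y,x)]+\Pr_{y'}[S(y',x)\ge S(y',x')]\ge\frac1{2m+2}.$$
Now average over $x=w+\nu_1$ and $x'=w'+\nu_3$. The first term becomes at most $\phi(w)+\psi(w,w')$, and the second at most $\phi(w')+\psi(w',w)$. ∎

Let $\mathcal A$ be the set of unit vectors in $\mathbb R^{m+3}$ with nonnegative entries. A *face of dimension $p$* consists of the vectors of $\mathcal A$ supported within a given set of $p+1$ indices. The next lemma is the sharpened van Kampen–Flores theorem of [15]. We include a short proof.

**Lemma D.** *For every continuous $\Psi:\mathcal A\to\mathbb R^m$, there are points $a,a'$ in disjoint faces, of dimensions $p,p'\le k$ with $p+p'\le m$, such that $\Psi(a)=\Psi(a')$.*

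*Proof:* Write a unit vector $t\in\mathbb R^{m+3}$ as $t^+-t^-$, using its positive and negative parts. Let $\operatorname{med}(t)$ be the median of its first $2\lfloor m/2\rfloor+3$ entries. Consider the map
$$t\mapsto\Big(\|t^+\|\Psi\big(\tfrac{t^+}{\|t^+\|}\big)-\|t^-\|\Psi\big(\tfrac{t^-}{\|t^-\|}\big),\ \ \|t^+\|-\|t^-\|,\ \ \operatorname{med}(t)\Big),$$
where a term with zero norm is read as $0$. It is continuous and odd, with values in $\mathbb R^{m+2}$, so it has a zero.

At this zero, let $a,a'$ be the normalizations of $t^+,t^-$. Then $\Psi(a)=\Psi(a')$. Because the median vanishes, some entry of $t$ is zero, so $p+p'\le m$. At most $\lfloor m/2\rfloor+1$ of the entries used in the median have either given sign. One further entry exists only when $m$ is odd. Hence each support has size at most $k+1$. ∎

Let $G_0,\dots,G_{m+3}$ be independent standard Gaussian vectors in $\mathbb R^n$. Define the random simplex
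$$W(a)\triangleq\sqrt{\beta-D}\,G_0+\sqrt D\sum_{i=1}^{m+3}a_iG_i,\qquad a\in\mathcal A.$$
For $a,a'$ in disjoint faces, $(W(a),W(a'))$ has the law of the pair $(w,w')$ used to define $\psi_D$. The last lemma controls suprema over faces, with a constant independent of $n$.

**Lemma E.** *Let $v(w,w')=\mathrm E\,v_0(w+\nu/\sqrt2,\,w'+\nu'/\sqrt2)$, where $v_0$ is Borel with values in $[0,1]$ and $\nu,\nu'$ are independent standard Gaussian vectors. Let $a,a'$ range over two disjoint faces whose dimensions sum to $q\le m$. Then*
$$\mathrm E\sup_{a,a'}v(W(a),W(a'))^2\le CD^{q/2}\,\mathrm E\,v(w,w').$$

*Proof:* Condition on $G_0$, and put $w_0=\sqrt{\beta-D}\,G_0$. For independent standard Gaussian vectors $\xi,\xi'$, let
$$V(\xi,\xi')=v(w_0+\sqrt D\,\xi,\ w_0+\sqrt D\,\xi').$$
Then $V$ is the Ornstein–Uhlenbeck smoothing, with correlation $\varrho=\sqrt{2D/(2D+1)}$, of the $[0,1]$-valued function
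$$V_0(\xi,\xi')=v_0\big(w_0+\sqrt{D+1/2}\,\xi,\ w_0+\sqrt{D+1/2}\,\xi'\big).$$
Let $V_{ij}$ be the Hermite component of $V$ of degree $i$ in $\xi$ and $j$ in $\xi'$. The smoothing multiplies that component by $\varrho^{i+j}$, so
$$\sum_{i,j}\Big(1+\frac1{2D}\Big)^{i+j}\|V_{ij}\|_2^2=\mathrm EV_0^2\le\mathrm EV.$$
Since $D\ge1$, it follows that
$$\sum_{i,j}(1+i+j)^l\,\|V_{ij}\|_2^2\le CD^l\,\mathrm EV,\qquad0\le l\le m.\tag{V.2}$$

Parametrize the two faces by spherical angles, writing $a(\theta),a'(\theta)$ with $\theta\in[0,\pi/2]^q$. Let $X(\theta)$ be a finite partial sum of $\sum V_{ij}$, evaluated at
$$\xi=\sum_h a_h(\theta)G_h,\qquad\xi'=\sum_h a'_h(\theta)G_h.$$
The faces are disjoint, so these two processes are independent. The covariance formula for Hermite polynomials gives
$$\mathrm E[X(\theta)X(\tilde\theta)]=\sum\|V_{ij}\|_2^2\,\Gamma_1^i\,\Gamma_2^j,$$
where $\Gamma_1=\langle a(\theta),a(\tilde\theta)\rangle$, $\Gamma_2=\langle a'(\theta),a'(\tilde\theta)\rangle$, and the sum runs over the retained terms.

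On the diagonal $\theta=\tilde\theta$, both $\Gamma_1$ and $\Gamma_2$ equal $1$ and have zero first derivatives. Their derivatives up to order $2m$ are bounded by $C$. Differentiate $\exp(i\ln\Gamma_1+j\ln\Gamma_2)$ a total of $2l$ times, and evaluate on the diagonal. In every nonzero term, each factor coming from the exponent carries at least two derivatives. There are thus at most $l$ such factors, and the result is at most $C(1+i+j)^l$ in absolute value.

For $J\subseteq\{1,\dots,q\}$, write $\partial_J=\prod_{h\in J}\partial/\partial\theta_h$. The preceding estimate and (V.2) give
$$\mathrm E\big(\partial_JX(\theta)\big)^2\le CD^{|J|}\,\mathrm EV.$$

A smooth function $u$ on $[0,\pi/2]$ satisfies, for $0<\delta\le1$,
$$\sup u^2\le\frac2\pi\int u^2+2\int|uu'|\le\frac2\delta\int u^2+\delta\int(u')^2.$$
Applying this in each variable gives
$$\sup X^2\le2^q\sum_J\delta^{2|J|-q}\int(\partial_JX)^2.$$
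With $\delta=D^{-1/2}$, we obtain $\mathrm E\sup X^2\le CD^{q/2}\,\mathrm EV$.

Along a subsequence, the partial sums converge almost surely at every rational $\theta$. Since $V$ is continuous, Fatou's lemma gives the same bound for $V$ itself. Averaging over $G_0$ finishes the proof. ∎

We now complete the proof of the proposition. Both $\psi$ and $\phi$ have the form required by Lemma E. To see this, write
$$\nu_1=\frac{\nu+\tilde\nu}{\sqrt2},\qquad\nu_2=\frac{\nu-\tilde\nu}{\sqrt2},\qquad\nu_3=\frac{\nu'+\tilde\nu'}{\sqrt2},$$
with independent standard Gaussian vectors on the right, and integrate out $\tilde\nu,\tilde\nu'$. For $\phi$, which ignores the second argument, we take the second face to be a single vertex.

For each realization of the $G_i$, apply Lemma D to $\Psi=\chi\circ W$. The resulting points $W(a),W(a')$ satisfy (V.1). Squaring that inequality shows that, for every realization,
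$$\sum\sup_a\phi(W(a))^2+\sum\sup_{a,a'}\psi(W(a),W(a'))^2\ge c.$$
The first sum is over faces of dimension at most $k$. The second is over ordered pairs of disjoint faces whose dimensions sum to at most $m$. The number of terms depends only on $m$. Taking expectations and applying Lemma E gives
$$D^{k/2}\,\mathrm E\phi(w)+D^{m/2}\psi_D\ge c.$$
Since $\mathrm E\phi(w)\le6P_e$, this proves (4.3). ∎
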